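\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{\bf Counting treatment breaks in optimal chemoradiotherapy for multi-site metastatic disease}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cancer treatment is often divided into courses separated by breaks. We ask how many breaks an optimal chemoradiotherapy (CRT) regimen can need in the multi-site metastasis model of Badri, Salari, Watanabe and Leder with static radio-sensitivity, a model in which a break gives normal tissue no relief. We fix the growth and sensitivity parameters and let the horizon, dose limits and site probabilities vary. For a radio-sensitizing drug, the largest number of breaks needed is zero, one or unbounded. Call a metastatic site sensitive if the drug kills its cells faster than it suppresses seeding from the primary tumor. The number is zero if no site is sensitive, unbounded if some sensitive site both grows faster and responds more strongly than another site, and one otherwise. For two sites with matched drug and radiation budgets, under explicit inequalities on the parameters, we solve the nonconvex problem in closed form. Between an initial and a final phase, full concurrent sessions follow a balanced rhythm, such as one per week. An additive drug obeys a rule of signs instead. With $n$ sites of distinct growth rates, the largest number of breaks equals the number of runs of sensitive sites in order of growth rate, and so is at most $\lceil n/2\rceil$. Finally, we show that for the cervical cancer data and dose grid of Badri et al., split-course radiation is not exactly optimal, contrary to their numerical findings.
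\end{abstract}

\section{Introduction}

A break in cancer treatment allows healthy tissue to recover, but it also allows the tumor to regrow. Radiotherapy is therefore usually delivered without planned interruptions \cite{withers}, while chemotherapy is given in cycles whose spacing is largely set by toxicity. In both cases a break is regarded as a concession. When the aim is to limit metastasis, however, there is another reason to wait. A systemic drug given early shrinks the source of metastatic cells, whereas the same drug given late reaches colonies that have been seeded in the meantime.

Most mathematical studies of fractionation concern the primary tumor. With the linear-quadratic (LQ) model, the $[\alpha/\beta]$ ratios of tumor and normal tissue decide between few large and many small fractions \cite{mizuta}. Bortfeld et al.\ \cite{bortfeld} used an interchange argument to order the fractions under accelerated repopulation. Unkelbach et al.\ \cite{unkelbach} optimized a gap between treatment stages to exploit tumor shrinkage. Salari et al.\ \cite{salari} incorporated additive and radio-sensitizing drugs, with an objective that does not depend on the order of the days. Metastatic objectives were studied for drugs by Benzekry and Hahnfeldt \cite{benzekry} and for radiation by Badri, Ramakrishnan and Leder \cite{brl}.

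The closest work is that of Badri, Salari, Watanabe and Leder \cite{bswl}, who minimize the expected metastatic population at $n$ sites over daily doses of radiation and drug. For an additive drug they prove that the radiation doses are non-increasing. They also prove that the drug is given in one block when all sites favor early treatment or all favor late treatment. Their theory does not cover sites that disagree, nor radio-sensitizing drugs. In these cases their computations, which give all sites the same growth rate, return split-course regimens.

This raises a question that, to our knowledge, has not been asked: \emph{how many times can an optimal regimen be forced to stop and restart, and which properties of the sites decide this?} In this work we answer it for static radio-sensitivity parameters. For a radio-sensitizer we prove a zero--one--infinity law (Theorem \ref{thm:tri}). Its unbounded case rests on an exact solution for a class of two-site problems (Theorem \ref{thm:cal}), in which treatment cycles arise although the model contains nothing periodic. For an additive drug we prove a Descartes-type bound, which is exact whenever the growth rates are distinct (Theorems \ref{thm:cross} and \ref{thm:add}). In particular, two sites never need more than one break with an additive drug, but can need arbitrarily many with any positive amount of radio-sensitization.

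Section \ref{sec:model} recalls the model, and Section \ref{sec:opt} states the results. Section \ref{sec:num} applies them to the cervical cancer case of \cite{bswl} and to an example with weekly cycles. Section \ref{sec:conc} discusses their scope. The proofs are collected in the appendices.

\section{Mathematical model of treatment and metastatic spread}\label{sec:model}

The model in this section is taken from \cite{bswl}.

\subsection{Modeling the primary tumor}
On day $t=1,\dots,N$ the patient receives $x_t=(d_t,c_t)$, where $d_t$ is a radiation dose and $c_t$ a drug dose. The log cell-kill of one day is
\[
k(d,c)=h(d)+\theta c+\psi dc,\qquad h(d)=\alpha d+\beta d^2,
\]
with $\alpha,\beta,\theta>0$ and $\psi\ge0$. The drug is \emph{additive} if $\psi=0$ and a \emph{radio-sensitizer} if $\psi>0$. Put
\[
E_t=\sum_{j=1}^t k(x_j),\qquad S_t=\sum_{j=1}^t c_j,
\]
with empty sums equal to zero. The tumor regrows at rate $r>0$ after a kick-off time $T_k\ge0$. Its size just before day $t$ is $X_t^-=X_0e^{-E_{t-1}+r(t-T_k)^+}$. For $t\ge N+1$ its size is $X_t=X_0e^{-E_N+r(t-T_k)^+}$.

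\subsection{Modeling the metastatic population}
Colonies are seeded at a rate proportional to the tumor size raised to a power $\xi\in(0,1]$. A colony settles at site $i=1,\dots,n$ with probability $p_i>0$ and grows there at rate $\mu_i>0$. A drug dose $c$ multiplies its expected size by $e^{-\omega_ic}$, where $\omega_i>0$. The objective of \cite{bswl} is the following approximation, up to a constant factor, of the expected metastatic population at a time $T\ge N+1$:
\begin{equation}\label{eq:obj}
\sum_{i=1}^np_i\left(\sum_{t=0}^{N+1}(X_t^-)^\xi e^{\mu_i(T-t)-\omega_i(S_N-S_{t-1})}+\int_{N+1}^TX_t^\xi e^{\mu_i(T-t)}\,dt\right).
\end{equation}

\subsection{Modeling toxicity and tumor control}
The biologically equivalent dose (BED) is bounded above in $M$ normal tissues with sparing factors $\gamma_j$, and below in the tumor:
\begin{equation}\label{eq:bed}
\sum_{t=1}^N\gamma_jd_t\left(1+\frac{\gamma_jd_t}{[\alpha/\beta]_j}\right)\le \mathrm{BED}_j\quad(j=1,\dots,M),\qquad
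\sum_{t=1}^N\frac{h(d_t)}{\alpha}\ge\varrho\,\mathrm{BED}_{\rm std}.
\end{equation}
The remaining limits are
\begin{equation}\label{eq:box}
S_N\le C_{\max},\qquad 0\le d_t\le d_{\max},\qquad 0\le c_t\le c_{\max}.
\end{equation}
We assume that the constraints are feasible and that $0<C_{\max}\le Nc_{\max}$. No constraint depends on the order of the days.

\section{Optimization model and structure of optimal regimens}\label{sec:opt}

The problem is to minimize \eqref{eq:obj} subject to \eqref{eq:bed}--\eqref{eq:box}. A minimizer exists by compactness. Since \eqref{eq:obj} is strictly decreasing in each $c_t$, every minimizer has $S_N=C_{\max}$ \cite[Lemma 1]{bswl}, and we consider only such regimens. Define
\[
q_i=p_ie^{\mu_i(T-1)-\omega_iC_{\max}},\qquad w_t=e^{\xi r(t+1-T_k)^+},\qquad G(t,S)=\sum_{i=1}^nq_ie^{\omega_iS-\mu_it}.
\]
After dividing by $X_0^\xi$ and dropping the constant terms $t=0,1$ of \eqref{eq:obj}, the objective becomes $J=J_1+J_2$, where
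\begin{equation}\label{eq:J}
J_1=\sum_{t=1}^{N-1}w_te^{-\xi E_t}G(t,S_t),\qquad J_2=Ae^{-\xi E_N},
\end{equation}
\[
A=w_NG(N,C_{\max})+\sum_{i=1}^np_i\int_{N+1}^Te^{\xi r(t-T_k)^++\mu_i(T-t)}\,dt.
\]
Thus $J_1$ is the burden seeded during treatment and $J_2$ is the burden seeded afterwards. Every positive vector $(q_i)$ arises, up to an irrelevant common factor, from some probabilities $(p_i)$.

A day is \emph{idle} if $d_t=c_t=0$ and is a \emph{treatment day} otherwise. A \emph{break} is a maximal run of idle days with a treatment day on each side. We call $\alpha,\beta,\theta,\psi,\xi,r,T_k$ and the pairs $(\mu_i,\omega_i)$ the \emph{kinetics}. An \emph{instance} is a choice of the other data: $N$, $T$, $(p_i)$ and the constants in \eqref{eq:bed}--\eqref{eq:box}. For given kinetics we study
\[
B=\sup_{\text{instances}}\ \min_{\text{optimal regimens}}(\text{number of breaks}).
\]

Site $i$ is \emph{sensitive}, \emph{neutral} or \emph{resistant} according as $\kappa_i=\omega_i-\theta\xi$ is positive, zero or negative. A pair of sites $(i,j)$ is \emph{concordant} if $i$ is sensitive, $\mu_i>\mu_j$ and $\omega_i>\omega_j$. Write $\omega_{\max}=\max_i\omega_i$. We begin with the cases in which few breaks are needed.

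\begin{lemma}\label{lem:few}
Let $\psi\ge0$.
\begin{enumerate}
\item[(a)] If no site is sensitive, then $B=0$.
\item[(b)] If some site is sensitive, then $B\ge1$.
\item[(c)] If no pair is concordant, then every instance has an optimal regimen whose idle days are consecutive, so $B\le1$. Moreover, in every optimal regimen, every day $t$ after the first idle day satisfies
\begin{equation}\label{eq:late}
d_t\le\frac{(\omega_{\max}/\xi-\theta)^+\,c_{\max}}{\alpha+\psi c_{\max}}.
\end{equation}
\end{enumerate}
\end{lemma}

Appendix \ref{app:few} contains the proof. Part (c) applies, for example, when all sites share one growth rate.

\subsection{Optimal CRT regimens with a radio-sensitizer}

When $\psi>0$, the products $d_tc_t$ couple the two schedules in a nonconvex way. We identify a class of instances in which the global minimum can still be found.

For an integer $1\le K\le N$, call an instance \emph{$K$-matched} if $C_{\max}=Kc_{\max}$, the radiation schedule consisting of $K$ fractions of size $d_{\max}$ is feasible, and every feasible schedule has $\sum_th(d_t)\le Kh(d_{\max})$. Such instances exist for all $K,d_{\max},c_{\max}$. The \emph{basic} one has $\varrho=0$ and a single normal tissue with $\gamma_1=1$, $[\alpha/\beta]_1=\alpha/\beta$ and $\mathrm{BED}_1=Kh(d_{\max})/\alpha$.

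A regimen is \emph{synchronized} if $x_t=(d_{\max},c_{\max})$ on $K$ days and the other days are idle. Put
\[
\bar k=k(d_{\max},c_{\max}),\qquad \Lambda=\frac{4\omega_{\max}c_{\max}+6\xi\bar k}{\xi\psi d_{\max}c_{\max}}.
\]

\begin{lemma}\label{lem:sync}
Let $\psi>0$ and let the instance be $K$-matched. If some synchronized regimen satisfies
\begin{equation}\label{eq:dom}
\Lambda J_1<J_2,
\end{equation}
then every optimal regimen is synchronized.
\end{lemma}

This is proved in Appendix \ref{app:sync}. Condition \eqref{eq:dom} says that the residual primary tumor is the main source of metastatic burden. The constant $\Lambda$ does not depend on $N$ or $K$, which will allow us to build arbitrarily long cyclic regimens. It remains to choose the treatment days.

\begin{theorem}\label{thm:cal}
Let $\psi>0$ and $n=2$, and let the instance be $K$-matched. Suppose that
\[
a=\omega_1c_{\max}-\xi\bar k>0,\qquad b=\xi\bar k-\omega_2c_{\max}>0,\qquad
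\varphi=\frac{\mu_1-\mu_2}{(\omega_1-\omega_2)c_{\max}}\in(0,1).
\]
Put
\[
\varphi_0=\frac1{a+b}\ln\frac{q_2(e^b-1)}{q_1(1-e^{-a})},
\]
and suppose that $\varphi t+\varphi_0$ is not an integer for $t=1,\dots,N-1$. Then the unique best synchronized regimen has
\begin{equation}\label{eq:cal}
K_t=\operatorname{median}\left\{(K-N+t)^+,\ \lfloor\varphi t+\varphi_0\rfloor,\ \min(t,K)\right\}
\end{equation}
treatment days among the first $t$ days. If this regimen satisfies \eqref{eq:dom}, it is the unique optimal regimen among all feasible ones.
\end{theorem}

See Appendix \ref{app:cal} for the proof. We can now state the classification for radio-sensitizers, which is proved in Appendix \ref{app:tri}.

\begin{theorem}\label{thm:tri}
For all kinetics with $\psi>0$,
\[
B=\begin{cases}
0,&\text{if no site is sensitive},\\
\infty,&\text{if some pair of sites is concordant},\\
1,&\text{otherwise}.
\end{cases}
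\]
\end{theorem}

\begin{remark}
Where the middle term of \eqref{eq:cal} is active, treatment days are spread as evenly as possible with frequency $\varphi$. The value $\varphi=1/7$ gives one session per week, and $\varphi=3/7$ gives a Monday--Wednesday--Friday pattern up to a shift. The frequency involves no parameter of the primary tumor or of the radiation. Such balanced, or Sturmian, sequences are known to be optimal in queueing control \cite{hajek,agh}, where the decisions are binary from the outset. Here the doses are continuous, and their all-or-nothing form is a consequence of Lemma \ref{lem:sync}.
\end{remark}

\begin{remark}
The cycles have a simple explanation. In Theorem \ref{thm:cal}, site 1 gains from postponing a session and site 2 gains from advancing it. Each day of waiting makes a new colony at the fast site less important relative to one at the slow site, because less time remains for growth. Each session used makes it more important, because less drug remains to treat it. The optimal regimen alternates so as to keep the two risks in balance.
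\end{remark}

\subsection{Optimal CRT regimens with an additive drug}

Let $\psi=0$ and fix the radiation doses. Then $J_2$ is constant, and for $1\le t\le N-1$ the derivative $\partial J/\partial S_t$ is a positive multiple of $F(t,S_t)$, where
\begin{equation}\label{eq:F}
F(t,S)=\sum_{i=1}^nq_i\kappa_ie^{\kappa_iS-\mu_it}.
\end{equation}
Descartes' rule for exponential sums \cite{polya,karlin} bounds the number of intersections of the curve $F=0$ with any one line. Feliu and Telek \cite{feliu} use such restrictions to lines to bound the number of regions in which a sum of this kind has a given sign. We need to bound the oscillations of the curve, which may take place at many different heights. The next lemma does so by adapting the classical proof through Rolle's theorem.

\begin{lemma}\label{lem:zig}
Let $\lambda_1>\dots>\lambda_n$. Let $f_1,\dots,f_n$ be strictly increasing functions on $\mathbb R$, where $f_i$ has constant sign $\varepsilon_i\in\{+1,-1\}$. Put $\Phi(t,y)=\sum_ie^{-\lambda_it}f_i(y)$. Suppose that times $t_1<\dots<t_m$, levels $y_1,\dots,y_m$ and alternating signs $s_1,\dots,s_m$ satisfy
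\[
s_j\Phi(t_j,y_j)\ge0\quad(1\le j\le m),\qquad s_j(y_{j-1}-y_j)>0\quad(2\le j\le m).
\]
Then $(s_1,\dots,s_m)$ is a subsequence of $(\varepsilon_1,\dots,\varepsilon_n)$.
\end{lemma}

For a dose level $\bar c\in[0,c_{\max})$, list the non-neutral sites by decreasing net growth rate $\mu_i-\omega_i\bar c$, placing the smaller $\omega_i$ first in a tie. The \emph{site word} at level $\bar c$ has a $+$ for each sensitive site and a $-$ for each resistant site in this list. The \emph{crossing word} of a regimen records, in order of time, a $+$ whenever $c_t\le\bar c<c_{t+1}$ and a $-$ whenever $c_t>\bar c\ge c_{t+1}$.

\begin{theorem}\label{thm:cross}
Let $\psi=0$ and suppose that not all sites are neutral. For every optimal regimen and every $\bar c\in[0,c_{\max})$, the crossing word is a subsequence of the site word. In particular, the daily drug dose crosses each level at most $n$ times.
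\end{theorem}

Appendix \ref{app:zig} proves both statements. When all sites are sensitive, or all are resistant, Theorem \ref{thm:cross} reduces to the monotonicity of the drug doses in \cite[Lemma 2]{bswl}. At level $\bar c=0$ it bounds the number of breaks.

\begin{theorem}\label{thm:add}
Let $\psi=0$, and let $R$ be the number of maximal runs of $+$ in the site word at level $0$. Then $B\le R\le\lceil n/2\rceil$. If the growth rates $\mu_i$ are distinct, then $B=R$.
\end{theorem}

The proof is given in Appendix \ref{app:add}. The bound is attained for every choice of kinetics with distinct growth rates, however close together they are.

\section{Numerical results}\label{sec:num}

The figures below are direct evaluations of our formulas and involve no numerical optimization.

\subsection{The cervical cancer case}
The static computations in \cite[Section 4.1]{bswl} with a radio-sensitizer use a common growth rate and
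\[
\omega_{\max}=\theta=7.15\times10^{-5},\qquad \psi=3.21\times10^{-3},\qquad c_{\max}=1000,\qquad \alpha\ge0.43,
\]
with doses in Gy and mg/m$^2$. With a common growth rate, weekends and the brachytherapy boost change only the positive constants $w_t$ and $A$, whose values play no role in Lemma \ref{lem:few}(c). One break therefore suffices. By \eqref{eq:late}, every fraction after an idle day is at most $0.0197(1/\xi-1)$ Gy, which is below $0.01$ Gy at the default value $\xi=2/3$.

Those computations restrict radiation to multiples of 1 Gy, and on this grid we can say more. Let $\xi\ge0.03$. At every site, the exponent $\omega_ic-\xi k(d,c)$ is at least $-0.0715\,\xi$ when $d=0$. When $d\ge1$ it is at most $(\theta-\xi\psi)c-0.43\,\xi\le-0.43\,\xi$. By the exchange formula \eqref{eq:swap}, moving a radiation day ahead of a preceding radiation-free day strictly lowers the objective. Hence \emph{every optimal regimen on the grid delivers its radiation in consecutive sessions starting on day 1}.

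Schedules that interrupt radiation and resume it near the end of treatment, as reported in \cite{bswl}, are therefore not exact minimizers. Rounding is a possible explanation, which we have not verified. At $\xi=2/3$ and $d_{\max}=5$, each full concurrent session multiplies all later terms of \eqref{eq:J} by less than $e^{-12}$, so late decisions can fall below floating-point resolution.

\subsection{An optimal regimen with weekly cycles}
Table \ref{tab} specifies a hypothetical basic $20$-matched instance with equally likely sites.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Cell-kill & $\alpha=0.25$, $\beta=0.05$, $\theta=5\times10^{-5}$, $\psi=3.75\times10^{-4}$\\ \hline
Seeding and regrowth & $\xi=2/3$, $r=0.165$, $T_k=0$\\ \hline
Site 1 & $\mu_1=0.11$, $\omega_1=1.35\times10^{-3}$, $p_1=1/2$\\ \hline
Site 2 & $\mu_2=0.01$, $\omega_2=0.65\times10^{-3}$, $p_2=1/2$\\ \hline
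Protocol & $d_{\max}=2$, $c_{\max}=1000$, $K=20$, $N=49$, $T=141$\\ \hline
\end{tabular}
\caption{Parameters of the two-site example}\label{tab}
\end{table}

Here $a=b=0.35$, $q_1=q_2$, $\varphi=1/7$, $\varphi_0=1/2$ and $\Lambda=22.8$. Formula \eqref{eq:cal} gives treatment on days $4,11,18,25,32$ and $35,\dots,49$. In units of $q_1e^{0.11}$,
\[
J_1=\sum_{t=1}^{48}\left(e^{0.35K_t}+e^{0.1t-0.35K_t}\right),\qquad J_2\ge(T-N)e^7>10^5.
\]
The 14 terms $e^{0.35K_t}$ with $t\ge35$ sum to less than $e^7/(e^{0.35}-1)<2620$, and each of the other 82 terms is below $7$. Thus $J_1<3200$ and \eqref{eq:dom} holds. This regimen, with five breaks, is the unique global optimum. If $\psi$ is set to zero, the optimum has a single break: radiation occupies days $1$--$20$, and the drug occupies days $30$--$49$ by \cite[Theorem 1]{bswl}.

\section{Conclusion}\label{sec:conc}

In the model of \cite{bswl}, differences between metastatic sites can by themselves make repeated interruptions optimal. With an additive drug, each further break requires a further run of sensitive sites in the ordering by growth rate. With a radio-sensitizer, one concordant pair allows any number of breaks, and without such a pair one break always suffices. The assumption of a common growth rate therefore has a strong structural effect, since it removes the need for cyclic regimens altogether.

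These results have several limitations. First, $B$ is a worst case over instances, and the instances with many breaks are far from the cervical calibration. Second, we describe exact minimizers of \eqref{eq:obj} and do not claim that breaks reduce the burden by a large amount. Under \eqref{eq:dom}, the placement of the sessions affects only the smaller part of the objective. Third, when an additive drug is used and some growth rates coincide, $R$ is in general only shown to be an upper bound. Finally, we have not treated the re-oxygenation model of \cite{bswl}, in which exchanging two days also changes the effect of later fractions.

\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma \ref{lem:few}}\label{app:few}
\begin{proof}
For $x=(d,c)$ define
\[
Q(t,S,x)=\sum_{i=1}^nq_ie^{\omega_iS-\mu_it}\left(e^{\omega_ic-\xi k(x)}-1\right),
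\]
which vanishes at $x=(0,0)$. Exchanging days $t$ and $t+1$ preserves feasibility and affects only term $t$ of $J_1$. It changes $J$ by
\begin{equation}\label{eq:swap}
w_te^{-\xi E_{t-1}}\left[Q(t,S_{t-1},x_{t+1})-Q(t,S_{t-1},x_t)\right].
\end{equation}

(a) Here $\omega_ic\le\xi\theta c\le\xi k(x)$, so $Q\le0$ everywhere. By \eqref{eq:swap}, exchanging an idle day with the following day never increases $J$. We can thus move all idle days of an optimal regimen to the end.

(b) Take a basic $1$-matched instance with $N\ge3$ and $T=N+1$, so that $J=\sum_{t=1}^Nw_te^{-\xi E_t}G(t,S_t)$. Fix $(q_i)$ with so much weight on a sensitive site that $\sum_iq_i\kappa_ie^{-\mu_it}>0$ for $t=1,\dots,N$. Regard $J$ as a smooth function of the variables $u_t=h(d_t)$ and $c_t$. At the origin,
\[
\frac{\partial J}{\partial u_t}=-\xi\sum_{s=t}^Nw_sG(s,0),\qquad
\frac{\partial J}{\partial c_t}=\sum_{s=t}^Nw_s\sum_iq_i\kappa_ie^{-\mu_is}.
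\]
The first expression is negative and strictly increasing in $t$, and the second is strictly decreasing in $t$. If $d_{\max}$ and $c_{\max}$ are small enough, these properties hold on the whole feasible set
\[
\left\{u,c\ge0:\ \textstyle\sum_tu_t\le h(d_{\max}),\ \sum_tc_t=c_{\max}\right\}.
\]
The unique optimum then has $d_1=d_{\max}$, $c_N=c_{\max}$ and no other dose, so it has one break.

(c) We first show that
\begin{equation}\label{eq:sc}
Q(t,S,x)\ge0\quad\Longrightarrow\quad Q(t',S',x)\ge0\quad\text{for all }t'\ge t,\ S'\ge S.
\end{equation}
This is clear if $Q$ has no negative term. Otherwise it also has a positive term, and $c>0$. If term $i$ is positive and term $j$ is negative, then $\omega_i>\xi k(x)/c>\omega_j$. Since $k(x)/c\ge\theta$, site $i$ is sensitive. As $(i,j)$ is not concordant, $\mu_i\le\mu_j$. Passing from $(t,S)$ to $(t',S')$ therefore multiplies every positive term by a factor at least as large as that of any negative term. This proves \eqref{eq:sc}.

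Take an optimal regimen with first idle day $t_0$; if there is no idle day, there is nothing to prove. Write $Q_t=Q(t,S_{t-1},x_t)$, so that $Q_{t_0}=0$. If $Q_t\ge0$ and $t<N$, then optimality and \eqref{eq:swap} give $Q(t,S_{t-1},x_{t+1})\ge0$, and \eqref{eq:sc} gives $Q_{t+1}\ge0$. Hence $Q_t\ge0$ for all $t\ge t_0$. This forces $\xi k(x_t)\le\omega_{\max}c_t$, and so
\[
(\alpha+\psi c_t)d_t\le(\omega_{\max}/\xi-\theta)c_t.
\]
Since $c/(\alpha+\psi c)$ is increasing, \eqref{eq:late} follows.

Finally, suppose that a treatment day $t>t_0$ is followed by an idle day. Exchanging them changes $J$ by a positive multiple of $-Q_t\le0$. The new regimen is optimal and still has first idle day $t_0$, so the argument can be repeated. Each exchange lowers the sum of the positions of the idle days. The process therefore stops, and the idle days are then consecutive.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sync}}\label{app:sync}
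\begin{proof}
All synchronized regimens have the same value $J_2^*=Ae^{-\xi K\bar k}$ of $J_2$. Let $J_1^*$ be their least value of $J_1$, so that $\Lambda J_1^*<J_2^*$.

Consider any feasible regimen with $S_N=Kc_{\max}$. Its shortfall in total cell-kill is
\[
\Delta=K\bar k-E_N=\Big(Kh(d_{\max})-\sum_th(d_t)\Big)+\psi\sum_tc_t(d_{\max}-d_t),
\]
and both parts are nonnegative. We show that the regimen is within $O(\Delta)$ of a synchronized one. Put
\[
\eta=\frac{\Delta}{\psi d_{\max}c_{\max}},\qquad u_t=\frac{h(d_t)}{h(d_{\max})},\qquad v_t=\frac{c_t}{c_{\max}}.
\]
Since $u_t\ge(d_t/d_{\max})^2$, we have $1-u_t\le2(1-d_t/d_{\max})$. Together with $\sum_tu_t\le K=\sum_tv_t$, this gives
\begin{equation}\label{eq:uv}
\sum_tu_t(1-v_t)\le\sum_tv_t(1-u_t)\le2\eta.
\end{equation}
The number $u_t(1-v_t)+(1-u_t)v_t$ is a convex combination of $1-v_t$ and $v_t$. Hence $\sum_t\min(v_t,1-v_t)\le4\eta$.

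Let $Z$ be a set of $K$ days with the largest values of $v_t$. Either $v_t\ge1/2$ throughout $Z$, or $v_t\le1/2$ throughout its complement. In both cases, using $\sum_tv_t=K$,
\begin{equation}\label{eq:Z}
\sum_{t\in Z}(1-v_t)=\sum_{t\notin Z}v_t\le4\eta,\qquad
\sum_{t\notin Z}u_t\le\sum_tu_t(1-v_t)+\sum_{t\notin Z}v_t\le6\eta.
\end{equation}
Let $S_t',E_t'$ belong to the synchronized regimen that treats on $Z$. By \eqref{eq:Z},
\[
S_t'-S_t\le4\eta c_{\max},\qquad
E_t-E_t'\le\sum_{s\notin Z}\left[h(d_{\max})u_s+(\bar k-h(d_{\max}))v_s\right]\le6\eta\bar k.
\]
Passing to this regimen raises each exponent $\omega_iS_t-\xi E_t$ by at most $\eta(4\omega_{\max}c_{\max}+6\xi\bar k)=\Lambda\xi\Delta$. Therefore $J_1^*\le e^{\Lambda\xi\Delta}J_1$, and
\[
J\ge J_1^*e^{-\Lambda\xi\Delta}+J_2^*e^{\xi\Delta}\ge J_1^*+J_2^*+(J_2^*-\Lambda J_1^*)\,\xi\Delta.
\]
An optimal regimen must thus have $\Delta=0$. Then \eqref{eq:uv} and \eqref{eq:Z} give $u_t=v_t=1$ on $Z$ and $u_t=v_t=0$ elsewhere.
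\end{proof}

\subsection{Proof of Theorem \ref{thm:cal}}\label{app:cal}
\begin{proof}
Synchronized regimens correspond to integer sequences $(K_t)$ with $K_0=0$, $K_N=K$ and increments in $\{0,1\}$. For them $J_2$ is constant and
\[
J_1=\sum_{t=1}^{N-1}w_tg_t(K_t),\qquad g_t(m)=q_1e^{am-\mu_1t}+q_2e^{-bm-\mu_2t}.
\]
Since $a+b=(\omega_1-\omega_2)c_{\max}$, the difference
\[
g_t(m)-g_t(m-1)=q_1(1-e^{-a})e^{am-\mu_1t}-q_2(e^b-1)e^{-bm-\mu_2t}
\]
has the sign of $m-\varphi t-\varphi_0$. On the integers, $g_t$ therefore decreases strictly up to $\lfloor\varphi t+\varphi_0\rfloor$ and increases strictly afterwards. Every admissible sequence satisfies $(K-N+t)^+\le K_t\le\min(t,K)$, and \eqref{eq:cal} is the unique minimizer of $g_t$ in this range.

Each of the three sequences in \eqref{eq:cal} has increments in $\{0,1\}$, so their median does too. The median equals $0$ at $t=0$ and $K$ at $t=N$. It is thus admissible and minimizes all terms of $J_1$ at once. The last claim follows from Lemma \ref{lem:sync}.
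\end{proof}

\subsection{Proof of Theorem \ref{thm:tri}}\label{app:tri}
\begin{proof}
Lemma \ref{lem:few} settles the cases $B=0$ and $B=1$. Suppose that $(1,2)$ is a concordant pair. Since $\omega_1>\max(\omega_2,\theta\xi)$ and $\psi>0$, we can fix $d_{\max}>0$ with
\[
\omega_2<\xi(\theta+\psi d_{\max})<\omega_1.
\]
For an integer $P\ge2$ let $c_{\max}=P(\mu_1-\mu_2)/(\omega_1-\omega_2)$, so that $\varphi=1/P$. As $P\to\infty$ we have $\bar k/c_{\max}\to\theta+\psi d_{\max}$. Hence $a,b\to\infty$, while $\Lambda$, computed from all $n$ sites, stays bounded. Fix $P$ with $b>0$ and $e^{a-\mu_1}\ge2\Lambda+1$. Fix $q_1,q_2$ with $\varphi_0=1/(2P)$, and for the moment set the other $q_i$ to zero.

Given $m\ge1$, take a basic $K$-matched instance with $K=m+\ell$ and $N=mP+\ell$, where $\ell$ will be large. Formula \eqref{eq:cal} gives $K_t=\lfloor t/P\rfloor$ for $t\le mP$ and $K_t=m+t-mP$ for $t\ge mP$. The unique best synchronized regimen thus treats on days $P,2P,\dots,mP$ and daily thereafter. It has $m-1$ breaks.

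We verify \eqref{eq:dom} for this regimen. Let $Y=q_1e^{aK-\mu_1N}$, which tends to infinity with $\ell$. From $A\ge w_NG(N,C_{\max})$ we get $J_2\ge w_NY$. In $\sum_{t<N}g_t(K_t)$, the terms of site 1 with $t\ge mP$ form a geometric progression with sum at most $Y/(e^{a-\mu_1}-1)\le Y/(2\Lambda)$. The remaining terms sum to at most
\[
D=mPq_1e^{am}+q_2\sum_{t\ge1}e^{-\mu_2t},
\]
which does not depend on $\ell$. Since $w_t\le w_N$, we obtain $\Lambda J_1\le w_N(\Lambda D+Y/2)<w_NY$ for large $\ell$.

Now give the other sites positive weights. If these are small enough, the inequality $\Lambda J_1<w_NY\le J_2$ persists, and the regimen remains strictly better than the finitely many other synchronized ones. By Lemma \ref{lem:sync} it is the unique optimum. As $m$ was arbitrary, $B=\infty$.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:zig} and Theorem \ref{thm:cross}}\label{app:zig}
\begin{proof}[Proof of Lemma \ref{lem:zig}]
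We use induction on $n$, and may assume $m\ge1$. If $n=1$, then every $s_j$ equals $\varepsilon_1$, so $m=1$.

Let $n\ge2$. Multiplying $\Phi$ by $e^{\lambda_1t}$, we may assume $\lambda_1=0$. Then
\[
\partial_t\Phi(t,y)=\sum_{i\ge2}e^{-\lambda_it}|\lambda_i|f_i(y)
\]
has the same form as $\Phi$, with signs $\varepsilon_2,\dots,\varepsilon_n$. Since $\Phi$ is strictly increasing in $y$, for $j\ge2$ we have
\[
s_j\Phi(t_{j-1},y_j)<s_j\Phi(t_{j-1},y_{j-1})\le0\le s_j\Phi(t_j,y_j).
\]
The mean value theorem gives $t_j'\in(t_{j-1},t_j)$ with $s_j\partial_t\Phi(t_j',y_j)>0$. The levels $y_j$ are unchanged, so by induction $(s_2,\dots,s_m)$ is a subsequence of $(\varepsilon_2,\dots,\varepsilon_n)$. This finishes the proof if $s_1=\varepsilon_1$.

If $s_1\ne\varepsilon_1$, then $s_1\Phi(t,y_1)\to s_1f_1(y_1)<0$ as $t\to-\infty$. So there is also $t_1'<t_1$ with $s_1\partial_t\Phi(t_1',y_1)>0$. By induction, all of $(s_1,\dots,s_m)$ is a subsequence of $(\varepsilon_2,\dots,\varepsilon_n)$.
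\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cross}]
Neutral sites do not contribute to \eqref{eq:F}, and sites with equal $(\mu_i,\omega_i)$ can be merged. A sufficiently small increase in $\bar c$ changes neither word. We may therefore assume that no $c_t$ equals $\bar c$ and that the numbers $\lambda_i=\mu_i-\kappa_i\bar c$ are distinct. These numbers are ordered like $\mu_i-\omega_i\bar c$. The function $\Phi(t,y)=F(t,y+\bar ct)$ has the form required by Lemma \ref{lem:zig}, with $f_i(y)=q_i\kappa_ie^{\kappa_iy}$, and its signs spell the site word.

Let the crossings occur at $t_1<\dots<t_m$, with alternating signs $s_j$, and put $y_j=S_{t_j}-\bar ct_j$. If $s_j=+1$, we can move a small dose from day $t_j+1$ to day $t_j$. This raises $S_{t_j}$ alone, so optimality gives $\Phi(t_j,y_j)=F(t_j,S_{t_j})\ge0$. If also $j\ge2$, all doses on days $t_{j-1}+1,\dots,t_j$ are below $\bar c$, so $y_j<y_{j-1}$. For $s_j=-1$ both inequalities are reversed. Lemma \ref{lem:zig} now applies.
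\end{proof}

\subsection{Proof of Theorem \ref{thm:add}}\label{app:add}
\begin{proof}
\emph{Upper bound.} If $R=0$, use Lemma \ref{lem:few}(a). Otherwise take an optimal regimen. Its radiation doses are non-increasing, as in \cite[Lemma 2]{bswl}, because exchanging doses $d_t<d_{t+1}$ raises $E_t$ and changes nothing else. Every break therefore ends with a drug dose that follows a drug-free day, which is a $+$ in the crossing word at level $0$. By Theorem \ref{thm:cross} this word is an alternating subsequence of the site word. It uses at most one letter from each run of $+$, so $B\le R$.

\emph{Lower bound.} Let the growth rates be distinct. By Lemma \ref{lem:few}(b) we may assume $R\ge2$. We use a basic $1$-matched instance with $C=C_{\max}=c_{\max}$. Giving all radiation on day 1 maximizes every $E_t$ and is the only way to maximize $E_1$, so every optimal regimen does this. The drug constraints reduce to $0\le S_1\le\dots\le S_{N-1}\le C$. Since $F$ is strictly increasing in $S$, every optimal regimen obeys the following three rules.

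\begin{enumerate}
\item[(i)] \emph{If $N\ge3$, $F(1,0)>0$ and $F(2,0)>0$, then $c_2=0$.} Otherwise, setting $S_1=S_2=0$ lowers $J$.

\item[(ii)] \emph{Call a day $t\in\{2,\dots,N-1\}$ a dip if $F(t-1,L)<0<F(t,L)$ for some real $L$. At a dip, $c_t=0$.} Otherwise we could raise $S_{t-1}$ or lower $S_t$, so $F(t-1,S_{t-1})\ge0\ge F(t,S_t)$. This gives $S_{t-1}>L>S_t$, which is impossible.

\item[(iii)] \emph{Call a day $t\in\{2,\dots,N\}$ a cut at level $L\in(0,C)$ if $F(s,L)>0$ for $1\le s<t$ and $F(s,L)<0$ for $t\le s<N$. At a cut, $c_t>0$.} Suppose instead that $S_{t-1}=S_t$. If $S_t<L$, then $t<N$, and replacing $S_s$ by $\max(S_s,L)$ for $s\ge t$ lowers $J$. If $S_t\ge L$, choose $L^-\in(0,L)$ with $F(s,L^-)>0$ for all $s<t$. Replacing $S_s$ by $\min(S_s,L^-)$ for $s<t$ then lowers $J$.
\end{enumerate}

It suffices to arrange the hypothesis of (i) together with days
\[
2<t_1<s_2<t_2<\dots<s_R<t_R,
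\]
where each $t_j$ is a cut and each $s_j$ is a dip. Days $1,t_1,\dots,t_R$ are then treatment days and days $2,s_2,\dots,s_R$ are idle, which gives at least $R$ breaks.

Choose $2R-1$ sites, relabeled so that $\mu_1>\dots>\mu_{2R-1}$, with the odd ones sensitive and the even ones resistant. Let $F_j$ be the part of \eqref{eq:F} coming from the first $2j$ of them. Until the last step we read the definitions of dip and cut with $N=C=\infty$.

\emph{Late cuts exist.} For $1\le j\le R-1$ and any positive weights, $F_j(t,\cdot)$ has a unique zero $\sigma(t)$. The slowest site in $F_j$ is resistant, so for each $L$ we have $F_j(t,L)<0$ for large $t$. Thus $\sigma(t)\to\infty$. If $\sigma(t)>\sigma(t+1)$ held for infinitely many integers $t$, the points $(t,\sigma(t))$ would contain zigzags of any length on which $F_j=0$, contradicting Lemma \ref{lem:zig}. So the sequence $\sigma(1),\sigma(2),\dots$ is eventually non-decreasing. For any large $L$ that is not one of its values, the first $t$ with $\sigma(t)>L$ is a cut. Hence $F_j$ has cuts with arbitrarily large day and level.

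\emph{First step.} Choose $q_2/q_1$ so small that $F_1(1,0)>0$ and $F_1(2,0)>0$. Then choose a cut $t_1>2$ of $F_1$, at a level $L_1>0$.

\emph{Inductive step.} Suppose that $F_j$ satisfies the hypothesis of (i) and has interlacing dips $s_2,\dots,s_j$ and cuts $t_1,\dots,t_j$, at levels $L_1<\dots<L_j$. Fix $L'>L_j$ and $t'\ge t_j$ with $F_j(s,L')<0$ for all $s\ge t'$. All these properties survive the addition of further sites with sufficiently small weights, provided that the new sum is nonpositive at $(s,L')$ for $t'\le s<N$. Indeed, this proviso gives the inequalities required on days $s\ge t'$, and only finitely many strict inequalities remain.

If $j<R-1$, add the next two sites, with growth rates $\mu=\mu_{2j+1}>\mu'=\mu_{2j+2}$. Choose their weights so that
\[
F_{j+1}(s,L')=F_j(s,L')+\delta e^{-\mu s}-\epsilon e^{-\mu's},\qquad
\epsilon=\max_{s\ge t'}\ e^{\mu's}\left(F_j(s,L')+\delta e^{-\mu s}\right),
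\]
where $\delta>0$ is small and $s$ ranges over integers. The maximized expression is positive for large $s$, tends to zero and is less than $\delta$. So the maximum is attained and $0<\epsilon<\delta$. Thus $F_{j+1}(s,L')\le0$ for all $s\ge t'$, with equality for a first time at some day $s_{j+1}$. For small $\delta$ we have $s_{j+1}>t'$, and all earlier properties survive. A level slightly above $L'$ shows that $s_{j+1}$ is a dip. Now choose a cut $t_{j+1}>s_{j+1}$ of $F_{j+1}$ at a level $L_{j+1}>L_j$.

\emph{Last step.} If $j=R-1$, only the sensitive site $2R-1$ remains. Write $\mu$ for its growth rate. The sequence $z_s=-e^{\mu s}F_j(s,L')$, for $s\ge t'$, is positive and tends to zero. We can therefore choose $s_R>t'$ such that $\delta=z_{s_R}$ is as small as we wish and is below all earlier $z_s$. Give the site the weight for which
\[
F(s,L')=F_j(s,L')+\delta e^{-\mu s},
\]
and set $N=s_R+1$. Then $F(s,L')<0$ for $t'\le s<s_R$ and $F(s_R,L')=0$. So the earlier properties survive and $s_R$ is a dip. Choose $L_R>L'$ so large that $F(s,L_R)>0$ for all $1\le s<N$, and choose $C>L_R$. Then $t_R=N$ is a cut.

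The horizon is now finite, and all our requirements are strict inequalities. They remain valid when the unused sites receive sufficiently small positive weights. Hence $B\ge R$.
\end{proof}

\end{document}
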